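\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{\textsc{How often can Dykstra's algorithm stall?}}
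\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterates of Dykstra's algorithm can repeat for a long time before they move on. For a line and a square, Bauschke, Burachik, Herman, and Kaya found one such stall, of arbitrary length. We ask how many stalls a single run can have.

For two semialgebraic sets, the number of stalls has a bound that is independent of the starting point, whereas a line and a planar convex set can produce infinitely many. For the cube $[-1,1]^d$ and an affine subspace of codimension $m<d/3$, the largest possible number lies between $(d/(2m))^m$ and $(2ed/m)^m$. It can therefore be exponential in $d$, even for rational data of polynomial size. A line and a cube produce at most one stall, but a line and a deformed cube can produce a stall at every vertex except one.
\end{abstract}

\section{Introduction}

Throughout,
\begin{equation}
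\boxed{\text{$X=\RR^d$ carries the standard inner product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$,}}
\end{equation}
and we are given
\begin{equation}
\boxed{\text{a point $z\in X$ and two intersecting closed convex sets $A,B\subseteq X$.}}
\end{equation}
Starting from $b_0:=z$ and $p_0:=q_0:=0$, \emph{Dykstra's algorithm} computes, for $n\geq 1$,
\begin{subequations}\label{e:dyk}
\begin{align}
a_n&=P_A(b_{n-1}+p_{n-1}), & p_n&=b_{n-1}+p_{n-1}-a_n,\\
b_n&=P_B(a_n+q_{n-1}), & q_n&=a_n+q_{n-1}-b_n.
\end{align}
\end{subequations}

\begin{fact}{\rm\bf (Boyle--Dykstra)} (See \cite{BD}.)
We have $\lim a_n=\lim b_n=P_{A\cap B}(z)$.
\end{fact}

On the way to this limit, $a_n$ and $b_n$ may stand still while only $p_n$ and $q_n$ change.

\begin{definition}{\rm\bf (stall)}
Write $(x_k)_{k\geq1}:=(a_1,b_1,a_2,b_2,\ldots)$. A \emph{stall} is a maximal block of at least four consecutive terms of this sequence in which all terms $a_n$ equal one point $a$ and all terms $b_n$ equal one point $b\neq a$. We say that the algorithm stalls \emph{at} $b$ with \emph{gap} $\|a-b\|$. The \emph{length} of the stall is the number of terms $b_n$ in the block.
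\end{definition}

Birgin and Raydan \cite{BR} observed that stalls defeat the usual stopping criteria. Bauschke, Burachik, Herman, and Kaya \cite[Theorem~4.5]{BBHK} analyzed a line and a square: a run may begin with an arbitrarily long stall, after which it follows the method of alternating projections. They asked for a version of their analysis in higher dimensions. For the cyclic algorithm with half-spaces, Vestini and Kempf \cite{VK} computed the length of a stall once it has begun, and showed how to skip it in one update. They point out that another stall may follow. This already happens for a plane and a cube.

\begin{example}{\rm\bf (two stalls)}
Let $A=\{x\in\RR^3\mid x(1)+x(2)+x(3)=-2\}$, $B=[-1,1]^3$, and $z=(6,12,-20)$. Then $b_1=\cdots=b_6=(1,1,-1)$, $b_7=(0,1,-1)$, $b_8=(-\tfrac23,1,-1)$, and $b_9=\cdots=b_{20}=(-1,1,-1)$. The limit is $(-1,0,-1)$.
\end{example}

If a stall can be skipped whatever its length, then the cost of stalling is governed by the \emph{number} of stalls. We know of no earlier bound on this number. The linear rate of convergence for polyhedra \cite{DH} comes with a constant that depends on $z$, and it does not provide one.

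\emph{Our aim is to count stalls. We show that (1) their number is bounded independently of $z$ for semialgebraic sets, but can be infinite in general; (2) for a cube and an affine subspace of codimension $m<d/3$, the worst case is $(\Theta(d/m))^m$, so it is exponential in $d$ for suitable $m$; and (3) in fixed dimension $d$, the worst case for a line and a polytope with $f$ facets is $\Theta(f^{\lfloor d/2\rfloor})$.}

Some related ideas should be mentioned. When $A$ is affine, \eqref{e:dyk} is a gradient method for the dual problem (see, e.g., \cite{HM}), and stalls are akin to the stagnation of the linearized Bregman iteration \cite{OMDY}. Exponentially long solution paths of one-parameter quadratic programs were found in \cite{GJM} and \cite{MY}; like \cite{GJM}, we use Goldfarb's deformed cube for (3). For a true cube, a single parameter yields at most $d-1$ stalls (Theorem~\ref{t:hyper}), so (2) needs another mechanism. We use a chain of frequency multipliers with rapidly decreasing weights. The device of making a symmetric coupling act in one direction by such weights is known from Hopfield networks; see \cite{SO}.

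Section~\ref{s:finite} treats general sets and proves (1). Section~\ref{s:aux} sets up the construction for the cube, and Section~\ref{s:main} proves (2) and (3). In Section~\ref{s:conc}, we transfer the exponential lower bound to the setting of \cite{VK} and list what remains open.

For convex analysis we refer to \cite{BC}. The coordinates of a vector $x$ are written $x(j)$, inequalities between vectors are read coordinatewise, and $\one:=(1,\ldots,1)$. The normal cone of $B$ at $b$ is $N_B(b)$. By \eqref{e:dyk}, we have $p_n\in N_A(a_n)$ and $q_n\in N_B(b_n)$ for $n\geq1$.

\section{Finitely and infinitely many stalls}\label{s:finite}

We begin with a quantitative form of \cite[Lemma~2.1]{BBHK}.

\begin{lemma}\label{l:gap}
Set $\delta_k:=\|x_{k+1}-x_k\|$. Then
\begin{equation}\label{e:gap}
(\forall k\geq1)\quad \|x_{k+2}-x_k\|^2+\delta_{k+1}^2\leq\delta_k^2.
\end{equation}
Consequently, different stalls of one run have different gaps.
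\end{lemma}
\begin{proof}
We have $a_n=P_A(a_n+p_n)$ and $a_{n+1}=P_A(b_n+p_n)$. Since $P_A$ is firmly nonexpansive,
\[
\|a_{n+1}-a_n\|^2+\|p_{n+1}-p_n\|^2\leq\|b_n-a_n\|^2.
\]
As $p_{n+1}-p_n=b_n-a_{n+1}$, this is \eqref{e:gap} for odd $k$. For even $k$, use $b_n=P_B(b_n+q_n)$ and $b_{n+1}=P_B(a_{n+1}+q_n)$ in the same way.

Thus $(\delta_k)$ is nonincreasing, and $\delta_{k+1}=\delta_k$ forces $x_{k+2}=x_k$. If two stalls have the same gap, then $\delta_k$ is constant from the beginning of the first to the end of the second. By maximality, they are the same block.
\end{proof}

Call a pair $(a,b)\in A\times B$ \emph{critical} if
\begin{equation}\label{e:crit}
a-b\in\big(N_A(a)-N_A(a)\big)\cap\big(N_B(b)-N_B(b)\big).
\end{equation}
Let $\Gamma$ be the set of nonzero values of $\|a-b\|$ on critical pairs. It does not depend on $z$.

\begin{lemma}\label{l:crit}
The two points of a stall form a critical pair. Hence a run has at most $|\Gamma|$ stalls.
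\end{lemma}
\begin{proof}
A stall contains a triple $(a_i,b_i,a_{i+1})=(a,b,a)$ and a triple $(b_j,a_{j+1},b_{j+1})=(b,a,b)$. Thus $a-b=p_i-p_{i+1}=q_{j+1}-q_j$, which gives \eqref{e:crit}. The bound follows from Lemma~\ref{l:gap}.
\end{proof}

Below, ``definable'' refers to a fixed o-minimal structure on the real field. The main example is the class of semialgebraic sets.

\begin{fact}\label{f:cell}{\rm\bf (cell decomposition)} (See \cite{DM}.)
A set described by a first-order formula in definable sets is definable. Every definable set is a finite union of connected $C^1$ submanifolds.
\end{fact}

\begin{theorem}\label{t:tame}{\rm\bf (finitely many stalls)}
If $A$ and $B$ are definable, then $\Gamma$ is finite. Hence the number of stalls is bounded, and their gaps are bounded away from $0$, uniformly in $z\in X$.
\end{theorem}
\begin{proof}
Membership in a normal cone is a first-order condition. By Fact~\ref{f:cell}, the set of critical pairs is therefore a finite union of connected $C^1$ manifolds. Let $(a(t),b(t))$ be a $C^1$ curve in one of them, defined on an open interval containing $t_0$. For $p\in N_A(a(t_0))$, the function $t\mapsto\scal{p}{a(t)}$ is maximal at $t_0$, so $p\perp a'(t_0)$. Likewise, $N_B(b(t_0))\perp b'(t_0)$. By \eqref{e:crit},
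\[
\scal{a(t_0)-b(t_0)}{a'(t_0)-b'(t_0)}=0.
\]
Thus $\|a-b\|^2$ is constant on each of the manifolds, and $\Gamma$ is finite. Now apply Lemma~\ref{l:crit}.
\end{proof}

From here on,
\begin{equation}
\boxed{\text{$A$ is an affine subspace,}\quad V:=(A-A)^\perp,\quad\text{and}\quad w_n:=a_n+q_{n-1}.}
\end{equation}
Since $p_n\in V$, we have $a_{n+1}=P_Ab_n$. Therefore \eqref{e:dyk} becomes
\begin{equation}\label{e:w}
w_1=P_Az,\qquad b_n=P_Bw_n,\qquad w_{n+1}=w_n+P_Ab_n-b_n\in w_1+V.
\end{equation}
The stalls correspond to the maximal strings of two or more equal consecutive terms $b_n\notin A$.

\begin{lemma}\label{l:face}
If $B$ is a polyhedron, then different stalls occur in the relative interiors of different faces of $B$.
\end{lemma}
\begin{proof}
Let $(a,b)$ be the pair of a stall, with $b$ in the relative interior of the face $F$. By \eqref{e:crit}, $a-b$ is orthogonal to $A-A$ and to $F-F$. So the gap equals the distance between $A$ and the affine hull of $F$, and Lemma~\ref{l:gap} applies.
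\end{proof}

Suppose that $A=\{x\mid\scal{\nu}{x}=\lambda\}$ is a hyperplane, with $\|\nu\|=1$. Then $w_n=w_1-y_n\nu$, where
\begin{equation}\label{e:y}
y_1=0,\qquad y_{n+1}=y_n+g(y_n),\qquad g(y):=\scal{\nu}{P_B(w_1-y\nu)}-\lambda.
\end{equation}
The function $g$ is nonincreasing and $1$-Lipschitz, because $P_B$ is monotone and nonexpansive.

\begin{lemma}\label{l:hyper}
In the setting of \eqref{e:y}, suppose that $P_B(w_1-y\nu)=b$ for all $y\in[\alpha,\beta]$, where $0\leq\alpha<\beta$, and that $\gamma:=\scal{\nu}{b}-\lambda>0$. Then $y_n\in[\alpha,\beta]$ for at least $\lfloor(\beta-\alpha)/\gamma\rfloor$ consecutive indices $n$.
\end{lemma}
\begin{proof}
Since $g\geq\gamma$ to the left of $\alpha$, there is a first $n$ with $y_n\geq\alpha$. We have $y_n\leq\alpha+\gamma$: this is clear if $n=1$, and otherwise it holds because $y\mapsto y+g(y)$ is nondecreasing. From then on, every step that starts in $[\alpha,\beta]$ has size $\gamma$.
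\end{proof}

\begin{corollary}\label{c:corner}
Let $X=\RR^2$, $A=\RR\times\{0\}$, $z=(R,0)$, and $v=(\xi,\gamma)\in B$, where $\gamma>0$. Suppose that $0<\sigma'<\sigma''$, that $\sigma'(R-\xi)\geq\gamma$, and that $(1,-\sigma)\in N_B(v)$ for all $\sigma\in[\sigma',\sigma'']$. Then, for at least $\lfloor(\sigma''-\sigma')(R-\xi)/\gamma\rfloor$ consecutive indices $n$,
\[
w_n-v\in(R-\xi)\{(1,-\sigma)\mid\sigma'\leq\sigma\leq\sigma''\}\quad\text{and}\quad b_n=v.
\]
\end{corollary}
\begin{proof}
Use Lemma~\ref{l:hyper} with $\nu=(0,1)$, $\alpha=\sigma'(R-\xi)-\gamma$, and $\beta=\sigma''(R-\xi)-\gamma$.
\end{proof}

Theorem~\ref{t:tame} fails without definability.

\begin{example}{\rm\bf (infinitely many stalls)}
Let $(\ell_k)_{k\geq1}$ be any sequence of integers $\ell_k\geq2$. Let $A=\RR\times\{0\}$ and $z=(2,0)$. There are a compact convex set $B\subseteq\RR^2$ with $A\cap\inte B\neq\varnothing$ and distinct points $v_k\in B$ such that, for every $k$, the algorithm has a stall of length at least $\ell_k$ at $v_k$.
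\end{example}
\begin{proof}
Choose $1=\gamma_0>\gamma_1>\cdots>0$ with $\gamma_k\leq2^{-k}/\ell_k$ for $k\geq1$. Let $\varphi\colon[-1,1]\to\RR$ be the continuous function with $\varphi(0)=0$ that has slope $2$ on $[-1,0]$ and slope $\sigma_k:=2-2^{-k}$ on $[\gamma_{k+1},\gamma_k]$, for $k\geq0$. It is concave. Set
\[
B:=\{(\xi,\eta)\mid |\eta|\leq1,\ -3\leq\xi\leq\varphi(\eta)\},\qquad v_k:=(\varphi(\gamma_k),\gamma_k).
\]
For $k\geq1$ we have $2-\varphi(\gamma_k)\geq1$. Hence Corollary~\ref{c:corner} applies to $v_k$ and $[\sigma_{k-1},\sigma_k]$, and it yields at least $\lfloor2^{-k}/\gamma_k\rfloor\geq\ell_k$ indices.
\end{proof}

\section{Affine subspace and cube: set up and auxiliary results}\label{s:aux}

Until further notice,
\begin{equation}
\boxed{B=[-1,1]^d,\quad d\geq2,\quad\text{and}\quad m:=\dim V\in\{1,\ldots,d-1\}.}
\end{equation}
Let $\st(d,m)$ be the largest number of stalls in one run, taken over all $z\in X$ and all affine subspaces $A$ of codimension $m$ that meet $B$. Replacing $z$ by $(z,0)$, and $A$ by $A\times\RR$ or $A\times\{0\}$, merely appends a zero to all iterates. Hence
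\begin{equation}\label{e:pad}
\st(d+1,m)\geq\st(d,m)\quad\text{and}\quad\st(d+1,m+1)\geq\st(d,m).
\end{equation}

\begin{lemma}\label{l:upper}
We have $\st(d,m)\leq\min\{3^d,(2ed/m)^m\}$.
\end{lemma}
\begin{proof}
The cube has $3^d$ nonempty faces, so the first bound follows from Lemma~\ref{l:face}. Pick one point $w_n$ for each stall. The smallest face containing $b_n$ is determined by which of the $2d$ inequalities $\pm w_n(j)\geq1$ hold. We may replace $1$ by a slightly smaller number so that these finitely many patterns are unchanged and no equality occurs. By Lemma~\ref{l:face}, the chosen points then lie in different regions of an arrangement of at most $2d$ hyperplanes in the $m$-dimensional space $w_1+V$. There are at most $\sum_{i=0}^m\binom{2d}{i}\leq(2ed/m)^m$ regions.
\end{proof}

The rest of this section prepares the lower bound. We describe a curve in $\RR^m$ that crosses $rm$ hyperplanes at least $r^m$ times in total, and whose velocity is an affine function of the signs that record its position relative to them. We then make the sequence $(w_n)$ follow a copy of this curve.

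Fix an integer $r\geq2$. Let $\Lambda(\tau):=\dist(\tau,2\ZZ)$ be the triangular wave, and put $\tau_1(t):=t$ and $\tau_{i+1}(t):=r\tau_i(t)+\tfrac12$. For $1\leq i\leq m$ and $1\leq j\leq r$, define
\begin{equation}
U_i(t):=r^{1-i}\Lambda(\tau_i(t)),\qquad
\zeta_{ij}:=(j-\tfrac12)r^{-i},\qquad
S_{ij}(t):=\sign\big(U_i(t)-\zeta_{ij}\big).
\end{equation}
Write $U:=(U_i)$, $S:=(S_{ij})$, and $E:=(2r^m)^{-1}\ZZ$. Let $\kappa:=1$ if $r$ is even and $\kappa:=0$ if $r$ is odd. Define the affine map $F\colon\RR^{m\times r}\to\RR^m$ by
\begin{equation}
F(s)(1):=1,\qquad F(s)(i+1):=\kappa+\sum_{j=1}^r(-1)^js(i,j)\quad(1\leq i<m).
\end{equation}

\begin{lemma}\label{l:wave}
Let $t\in[0,1]\smallsetminus E$. Then, for all $i$ and $j$:
\begin{enumerate}
\item\label{i:far} $|U_i(t)-\zeta_{ij}|\geq\dist(t,E)$; in particular, $S$ is constant between neighbouring points of $E$.
\item\label{i:alt} $\kappa+\sum_{j=1}^r(-1)^jS_{ij}(t)=\sign\sin(\pi\tau_{i+1}(t))$.
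\item\label{i:ode} $U'(t)=F(S(t))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\tau_{i+1}(t')\in r^it'+\tfrac12\ZZ$ for all $t'\in\RR$. Hence $\tau_{i+1}(t')\in\ZZ$ implies $t'\in E$.

\ref{i:far}: With $\theta:=(j-\tfrac12)/r\in[0,1]$, we have $|\Lambda(\tau)-\theta|=\dist(\tau,\pm\theta+2\ZZ)$. If $\tau_i(t')\in\pm\theta+2\ZZ$, then $\tau_{i+1}(t')\in\ZZ$, so $t'\in E$. The claim follows because $\tau_i$ has slope $r^{i-1}$.

\ref{i:alt}: The function $x\mapsto\kappa+\sum_j(-1)^j\sign(x-\zeta_{ij})$ equals $1$ at $0$ and jumps by $2(-1)^j$ at $\zeta_{ij}$. On $[0,r^{1-i}]$ it therefore equals $\sign\cos(\pi r^ix)$. Since $\tau\mapsto\cos(\pi r\tau)$ is even and $2$-periodic,
\[
\cos(\pi r^iU_i)=\cos(\pi r\Lambda(\tau_i))=\cos(\pi r\tau_i)=\sin(\pi\tau_{i+1}).
\]

\ref{i:ode}: We have $U_1(t)=t$ and $U_{i+1}'=\Lambda'(\tau_{i+1})=\sign\sin(\pi\tau_{i+1})$. Apply \ref{i:alt}.
\end{proof}

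We now define $A$ and $z$. Let $\ell\geq2$ be an integer, and assume that
\begin{equation}\label{e:par}
\boxed{d=(r+1)m+1,\qquad\eps:=(100\,r^{m+1})^{-m},\qquad T:=\ell\,\eps^{-2m-2}.}
\end{equation}
Write the points of $X$ as $(s,\xi,\eta)\in\RR^{m\times r}\times\RR^m\times\RR$. Let $e_1,\ldots,e_m$ be the standard basis of $\RR^m$, let $e_{m+1}:=0$, and let $D:=\operatorname{diag}(\eps,\eps^2,\ldots,\eps^m)$. Let $M\colon\RR^{m\times r}\to\RR^m$ be the matrix with columns
\[
M_{ij}:=\eps^{i+1}\big(e_i-(-1)^je_{i+1}\big).
\]
Set $G(s,\xi,\eta):=Ms+\xi-2\eta D\one$ and $h:=\one+D(F(0)-2\cdot\one)$, and take
\begin{equation}\label{e:A}
\boxed{A:=\{x\in X\mid Gx=h\}.}
\end{equation}
This subspace has codimension $m$ and contains the point $(0,h,0)\in\inte B$. For $u\in\RR^m$, with the convention $u(m+1):=0$, define
\begin{equation}\label{e:Phi}
\Phi(u)(i,j):=T\eps^{2i+1}\big(u(i)-\zeta_{ij}-(-1)^j\eps\,u(i+1)\big).
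\end{equation}
The linear part of the affine map $\Phi$ is $TM^{\mathsf T}D$. The starting point is $z:=(s_0,\xi_0,\eta_0)\in A$, where
\begin{equation}\label{e:z}
\boxed{s_0:=\Phi(U(0)),\qquad\eta_0:=1+2dT\eps^{-m},\qquad\xi_0:=h-Ms_0+2\eta_0D\one.}
\end{equation}

\begin{lemma}\label{l:rec}
For the data \eqref{e:par}--\eqref{e:z}, there are $u_n,\rho_n\in\RR^m$ with $u_1=U(0)$ such that the following hold for $1\leq n\leq T$:
\begin{enumerate}
\item\label{i:b} $b_n=(s_n,\one,1)$, where $s_n(i,j)=P_{[-1,1]}\big(\Phi(u_n)(i,j)\big)$.
\item\label{i:u} $u_{n+1}=u_n+\big(F(s_n)+\rho_n\big)/T$ and $\|\rho_n\|_\infty\leq4r\eps$.
\item\label{i:bd} $\|u_n\|_\infty\leq3r$ and $\dist(b_n,A)\leq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $w_1=z$ and $G^{\mathsf T}$ is a bijection from $\RR^m$ onto $V$, we can define $u_n$ by
\begin{equation}\label{e:un}
w_n=z+T\,G^{\mathsf T}D\big(u_n-U(0)\big).
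\end{equation}

\ref{i:b}: By \eqref{e:un}, the first block of $w_n$ is $\Phi(u_n)$. We have $\|s_0\|_\infty\leq T$, and each row of $M$ has at most $2r$ nonzero entries, all of modulus at most $1$. Thus $\|Ms_0\|_\infty\leq2dT$ and
\[
\xi_0=\one+DF(0)-Ms_0+2(\eta_0-1)D\one\geq(1+2dT)\one.
\]
Also $\eta_0\geq1+2dT$. Each step in \eqref{e:w} has length $\dist(b_n,A)\leq2\sqrt d$, so $\|w_n-z\|<2dT$ for $n\leq T$. Hence the last $m+1$ coordinates of $w_n$ exceed $1$.

\ref{i:u}: Put $F_0(s)(i):=\sum_js(i,j)$. By \ref{i:b} and the definition of $M$,
\begin{equation}\label{e:res}
h-Gb_n=DF(0)-Ms_n=D\big(F(s_n)-\eps F_0(s_n)\big).
\end{equation}
Since $P_Ab_n-b_n=G^{\mathsf T}(GG^{\mathsf T})^{-1}(h-Gb_n)$, equations \eqref{e:w} and \eqref{e:un} give
\[
T(u_{n+1}-u_n)=(\Id+Q)^{-1}\big(F(s_n)-\eps F_0(s_n)\big),
\]
where
\[
Q:=D^{-1}GG^{\mathsf T}D-\Id=\sum_{i,j}(D^{-1}M_{ij})(DM_{ij})^{\mathsf T}+4\cdot\one\one^{\mathsf T}D^2.
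\]
Here $\|D^{-1}M_{ij}\|_\infty\leq1$ and $\|DM_{ij}\|_1\leq2\eps^3$, and at most $2r$ terms of the sum contribute to any one row. In the maximum row sum norm, we obtain $\|Q\|_\infty\leq4r\eps^3+8\eps^2\leq\eps/2$, and hence $\|(\Id+Q)^{-1}-\Id\|_\infty\leq\eps$. As $\|F(s_n)\|_\infty\leq r+1$ and $\|F_0(s_n)\|_\infty\leq r$, the recursion holds with
\[
\|\rho_n\|_\infty\leq\eps(r+1)+2\eps r\leq4r\eps.
\]

\ref{i:bd}: Summing \ref{i:u} gives $\|u_n\|_\infty\leq1+(r+1)+4r\eps\leq3r$. The point $b_n+(0,h-Gb_n,0)$ lies in $A$, and \eqref{e:res} yields $\|h-Gb_n\|\leq2\eps(2r+1)\leq1$.
\end{proof}

\begin{lemma}\label{l:track}
Set $t_n:=(n-1)/T$. If $1\leq n\leq T$ and $\dist(t_n,E)\geq1/(8r^m)$, then $b_n=(S(t_n),\one,1)$, and all coordinates of $w_n$ have modulus greater than $1$.
\end{lemma}
\begin{proof}
The last $m+1$ coordinates were treated in the proof of Lemma~\ref{l:rec}\ref{i:b}. For $1\leq i\leq m$, put
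\[
\mu_i:=4r\eps+\max_{1\leq n\leq T}|u_n(i)-U_i(t_n)|.
\]
We claim that, for $1\leq n\leq T$ and all $j$,
\begin{equation}\label{e:good}
\dist(t_n,E)>\mu_i\quad\Rightarrow\quad s_n(i,j)=S_{ij}(t_n)\ \text{ and }\ |\Phi(u_n)(i,j)|>1.
\end{equation}
Indeed, by Lemma~\ref{l:rec}\ref{i:bd}, the bracket in \eqref{e:Phi}, evaluated at $u_n$, differs from $U_i(t_n)-\zeta_{ij}$ by at most $\mu_i-r\eps$. By Lemma~\ref{l:wave}\ref{i:far}, it therefore has sign $S_{ij}(t_n)$ and modulus greater than $r\eps$. Since $T\eps^{2i+1}\geq1/\eps$, this proves \eqref{e:good}.

It remains to show that $\mu_i<1/(8r^m)$ for all $i$. Write $n(t):=\lfloor Tt\rfloor+1$. Lemmas~\ref{l:wave}\ref{i:ode} and \ref{l:rec}\ref{i:u} give
\begin{equation}\label{e:int}
u_n-U(t_n)=\int_0^{t_n}\Big(F(s_{n(t)})-F(S(t))+\rho_{n(t)}\Big)\,dt.
\end{equation}
The first coordinate of $F$ is constant, so $\mu_1\leq8r\eps$.

Now let $i<m$. Coordinate $i+1$ of $F(s_{n(t)})-F(S(t))$ has modulus at most $2r$. It vanishes when $\dist(t,E)>2\mu_i$. For in that case, since $1/T\leq\mu_i$, no point of $E$ lies between $t_{n(t)}$ and $t$, and \eqref{e:good} applies to $n(t)$. The remaining $t\in[0,1]$ form a set of measure at most $8r^m\mu_i$. Thus \eqref{e:int} yields
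\[
\mu_{i+1}\leq16r^{m+1}\mu_i+8r\eps\leq18r^{m+1}\mu_i.
\]
By the choice of $\eps$, it follows for all $i\leq m$ that
\[
\mu_i\leq8r\eps\,(18r^{m+1})^{m-1}=\frac{8\cdot18^{m-1}}{100^m\,r^m}<\frac1{8r^m}.\qedhere
\]
\end{proof}

\section{Affine subspace and cube: main results}\label{s:main}

A line in the plane has dimension one and codimension one. If either property is kept in $\RR^d$, then stalls remain scarce and we can count them exactly. If both the dimension and the codimension are large, then there can be exponentially many.

\subsection*{When there are few stalls}

The single initial stall of \cite{BBHK} is a feature of lines in every dimension.

\begin{theorem}\label{t:line}{\rm\bf (line)}
If $A$ is a line, then the algorithm can stall only at $b_1$. Moreover, $\st(d,d-1)=1$.
\end{theorem}
\begin{proof}
Pick $\bar x\in A\cap B$, and write $A=\bar x+\RR v$ and $a_n=\bar x+\theta_nv$, where $\|v\|=1$ and $\theta_1\geq0$. After reflecting coordinates, $v\geq0$. A coordinate with $v(j)=0$ equals $\bar x(j)$ in all of $a_n,w_n,b_n$ and can be dropped. So assume that $v(j)>0$ for all $j$. We have
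\[
\theta_{n+1}=\scal{b_n-\bar x}{v}\quad\text{and}\quad w_{n+1}=a_{n+1}+(w_n-b_n).
\]
If $w_n\geq\bar x$, then $\bar x\leq b_n\leq w_n$. By induction, $w_n\geq a_n\geq\bar x$ for all $n$.

Suppose that $\theta_{n+1}\leq\theta_n$, which is true for $n=1$ because $b_1\leq a_1$. If $b_n(j)<1$, then $w_n(j)=b_n(j)$, and so
\begin{equation}\label{e:chain}
b_{n+1}(j)\leq w_{n+1}(j)=a_{n+1}(j)\leq a_n(j)\leq w_n(j)=b_n(j).
\end{equation}
Hence $b_{n+1}\leq b_n$ and $\theta_{n+2}\leq\theta_{n+1}$. By induction, these inequalities hold for all $n$.

Let $b_n=b_{n+1}\notin A$ be the first two $b$-terms of a stall, and suppose that $b_n(j)<1$ for some $j$. Equality in \eqref{e:chain} gives $\theta_{n+1}=\theta_n$. Since all $v(j)$ are positive, this forces $b_n=b_{n-1}$ if $n\geq2$, and $b_1=a_1\in A$ if $n=1$. Both are impossible. Thus $b_n=\one$, and $b_1=\one$ by monotonicity. So there is at most one stall. One stall does occur, by \cite[Theorem~4.5]{BBHK} and \eqref{e:pad}.
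\end{proof}

\begin{theorem}\label{t:hyper}{\rm\bf (hyperplane)}
We have $\st(d,1)=d-1$.
\end{theorem}
\begin{proof}
We use \eqref{e:y}. After changing the sign of $(\nu,\lambda)$ if necessary, and then reflecting coordinates, we have $g(0)\geq0$ and $\nu\geq0$. As $g$ is $1$-Lipschitz, $g(y_n)\geq0$ for all $n$. Hence $(w_n)$ and $(b_n)$ are nonincreasing, and only the coordinates in $J:=\{j\mid\nu(j)>0\}$ change.

During a stall at $b$, each $w_n(j)$ with $j\in J$ strictly decreases while $b_n(j)$ does not. Thus $b(j)=\pm1$ for $j\in J$. The number of $j\in J$ with $b(j)=1$ drops from each stall to the next. It is not $0$, since otherwise $\scal{\nu}{b}=\min\scal{\nu}{B}\leq\lambda$, whereas $\scal{\nu}{b}>\lambda$ at a stall. It is not $|J|$, since otherwise $w_1(j)\geq1$ on $J$, and again $\scal{\nu}{b}\leq\scal{\nu}{w_1}=\lambda$. So there are at most $d-1$ stalls.

Conversely, let $A=\{x\mid\scal{\one}{x}=1-d\}$, let $R>2$, and let $z\in A$ satisfy $z(j)=jR$ for $j<d$. For $0\leq k\leq d-2$ and $y\in[kR+1,(k+1)R-1]$, the point $P_B(z-y\one)$ is a fixed vertex with $d-1-k$ coordinates equal to $1$. Its coordinate sum exceeds $1-d$. For large $R$, Lemma~\ref{l:hyper} gives a stall at each of these $d-1$ vertices.
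\end{proof}

\subsection*{When there are exponentially many stalls}

\begin{theorem}\label{t:main}{\rm\bf (main result)}
Let $1\leq m<d/3$ and $r:=\lfloor(d-1)/m\rfloor-1$. Then
\begin{equation}
\Big(\frac d{2m}\Big)^m\leq r^m\leq\st(d,m)\leq\Big(\frac{2ed}m\Big)^m.
\end{equation}
Moreover, for every integer $\ell\geq2$, there are an affine subspace $A$ of codimension $m$ that meets $\inte B$ and a point $z\in A$ for which the algorithm has at least $r^m$ stalls of length at least $\ell$. Both are given by rational numbers with $O(d^3+\log\ell)$ bits each.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{l:upper}. Next, $r\geq\max\{2,d/m-2\}\geq d/(2m)$. By the padding used for \eqref{e:pad}, we may assume that $d=(r+1)m+1$. Take the data \eqref{e:par}--\eqref{e:z}. Since $\log(1/\eps)=O(m^2\log r)$, each number in them has $O(m^3\log r+\log\ell)$ bits, which is within the stated bound.

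For $k=0,\ldots,r^m-1$, consider
\[
J_k:=r^{-m}\big[k+\tfrac18,\,k+\tfrac38\big]\subseteq[0,1[\,.
\]
This interval has distance $1/(8r^m)$ from $E$, and it contains at least $\lfloor T/(4r^m)\rfloor\geq\ell$ of the points $t_n$. By Lemmas~\ref{l:wave}\ref{i:far} and \ref{l:track}, all $b_n$ with $t_n\in J_k$ equal one vertex $v_k$ of $B$. The first coordinate of \eqref{e:res} is at least $\eps(1-r\eps)>0$, so $v_k\notin A$. Thus the algorithm stalls at $v_k$.

When $t$ increases by $r^{-m}$, the number $\tau_{m+1}(t)$ increases by $1$. By Lemma~\ref{l:wave}\ref{i:alt} with $i=m$, we get $v_{k+1}\neq v_k$. Hence these are $r^m$ different stalls.
\end{proof}

\begin{corollary}\label{c:exp}
For fixed $m$, we have $\st(d,m)=\Theta(d^m)$ as $d\to\infty$. For $d\geq6$,
\[
4^{\lfloor(d-1)/5\rfloor}\leq\max_m\st(d,m)\leq3^d.
\]
\end{corollary}
\begin{proof}
The first claim is contained in Theorem~\ref{t:main}. For the second, take $m=\lfloor(d-1)/5\rfloor$, so that $r\geq4$, and recall Lemma~\ref{l:upper}.
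\end{proof}

\begin{remark}
Consider the data \eqref{e:par}--\eqref{e:z}.
\begin{enumerate}
\item The $r^m$ stalls survive all sufficiently small perturbations of $(G,h,z)$. Indeed, $w_1,\ldots,w_T$ depend continuously on the data, and the inequalities $|w_n(j)|>1$ in Lemma~\ref{l:track} are strict.
\item These stalls occur far from the solution. The vertices $v_k$ are pairwise distinct by Lemma~\ref{l:face}, so all but at most one of them have distance at least $1$ from $P_{A\cap B}(z)$.
\end{enumerate}
\end{remark}

\subsection*{When the cube is deformed}

We finally let $B$ be any polytope. Theorem~\ref{t:line} then fails badly. A \emph{shadow} of a polytope is its image under a linear map onto $\RR^2$.

\begin{fact}\label{f:shadow}
Fix $d\geq2$.
\begin{enumerate}
\item {\rm\bf (McMullen)} (See \cite{McM}.) A $d$-polytope with at most $f$ facets has $O(f^{\lfloor d/2\rfloor})$ faces.
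\item {\rm\bf (Amenta--Ziegler)} (See \cite{AZ}.) There are $d$-polytopes with at most $f$ facets that have a shadow with $\Omega(f^{\lfloor d/2\rfloor})$ vertices.
\item {\rm\bf (Goldfarb)} (See \cite{AZ}.) Some polytope that is combinatorially equivalent to $[-1,1]^d$ has a shadow with $2^d$ vertices.
\end{enumerate}
\end{fact}

\begin{theorem}{\rm\bf (line and polytope)}
Fix $d\geq2$. The largest number of stalls for an affine subspace and a $d$-polytope with at most $f$ facets is $\Theta(f^{\lfloor d/2\rfloor})$, and this order is attained by lines. Moreover, for some line, some starting point, and some polytope combinatorially equivalent to $[-1,1]^d$, the algorithm stalls at $2^d-1$ vertices.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{l:face} and Fact~\ref{f:shadow}(i). Now let $C$ be a $d$-polytope that has a shadow with $K$ vertices. In view of Fact~\ref{f:shadow}(ii) and (iii), it suffices to find a projective image of $C$, a line, and a starting point that give stalls at $K-1$ vertices.

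A small generic perturbation of the linear map makes it injective on the vertices of $C$ and does not decrease $K$. After a linear change of coordinates, the map is $\pi(x,x')=x$ on $\RR^2\times\RR^{d-2}$. Put $\Pi:=\pi(C)$. A projective transformation $x\mapsto(Lx+c)/\psi(x)$ of the plane, with $\psi$ affine and positive on $\Pi$, lifts to $(x,x')\mapsto(Lx+c,x')/\psi(x)$. We may therefore normalize $\Pi$ by such transformations.

Choose a point that violates one edge inequality of $\Pi$ and satisfies all the others strictly. Send a line through this point that misses $\Pi$ to infinity, so that the point becomes the horizontal direction. After a reflection if necessary, one edge faces left and the other $K-1$ edges face right. The latter form a curve $\{(\varphi(\eta),\eta)\}$ through all $K$ vertices, with $\varphi$ concave and piecewise linear. A shear makes all slopes of $\varphi$ positive. A vertical translation puts one vertex below the horizontal axis and the other $K-1$ above it. Finally, translate $C$ in the variable $x'$ so that the first coordinate axis $A$ meets $\inte C$.

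For each vertex $v$ of $\Pi$ above the axis, there are $0<\sigma'<\sigma''$ with $(1,-\sigma)\in\inte N_\Pi(v)$ for all $\sigma\in[\sigma',\sigma'']$. Run the planar algorithm for the axis and $\Pi$, starting from $(R,0)$ with $R$ large. By Corollary~\ref{c:corner}, for each such $v$ there are two consecutive indices $n$ with $w_n-v\in\inte N_\Pi(v)$.

Now set $B_\delta:=\{(x,\delta x')\mid(x,x')\in C\}$ for $\delta>0$, and run the algorithm for $A$ and $B_\delta$ from $(R,0,\ldots,0)$. Denote its iterates by $w_n^\delta$. As $\delta\to0$, we have $B_\delta\to\Pi\times\{0\}$ in the Hausdorff metric, so $w_n^\delta\to(w_n,0)$ for each $n$ by \eqref{e:w}. Let $v$ and $n$ be as above, let $v^\delta$ be the vertex of $B_\delta$ over $v$, and let $\tilde v^\delta$ be any other vertex, lying over $\tilde v\in\Pi\smallsetminus\{v\}$. Then
\[
\scal{w_n^\delta-v^\delta}{\tilde v^\delta-v^\delta}\to\scal{w_n-v}{\tilde v-v}<0.
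\]
For small $\delta$, it follows that $P_{B_\delta}w_n^\delta=v^\delta\notin A$ at both indices. This gives stalls at $K-1$ vertices.
\end{proof}

\section{Conclusion}\label{s:conc}

The cyclic version of Dykstra's algorithm, which is the one studied in \cite{VK}, runs through a list of half-spaces. Each half-space $H$ has its own correction $c_H$, initially $0$. A step replaces the current point $x$ by $x^+:=P_H(x+c_H)$, and $c_H$ by $x+c_H-x^+$. Stalling now means that a whole cycle of points is repeated. Our last example shows that skipping stalls one at a time can take exponentially many updates in this setting, too.

\begin{example}{\rm\bf (half-spaces)}
For all $m\geq1$ and $\ell\geq3$, there are $11m+2$ half-spaces in $\RR^{5m+1}$ with nonempty intersection, and a starting point, for which the cyclic algorithm has at least $4^m$ separate stalling periods, each consisting of at least $\ell-1$ identical cycles.
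\end{example}
\begin{proof}
Take the data \eqref{e:par}--\eqref{e:z} with $r=4$, and an orthonormal basis $\nu_1,\ldots,\nu_m$ of $V$. List first the half-spaces $\{x\mid\scal{\nu_i}{x-z}\leq0\}$. Then list, for each $j$, the half-space $\{x\mid x(j)\leq1\}$ followed by $\{x\mid x(j)\geq-1\}$. All of them contain $A\cap[-1,1]^d$. Start from $z+T\sum_i\nu_i$.

We show by induction on $n\leq T$ that cycle $n$ ends at $b_n$, with corrections $\max\{q_n(j),0\}$ and $\min\{q_n(j),0\}$ for coordinate $j$. The correction belonging to $\nu_i$ is $T\nu_i$ after the first cycle. In a later cycle $n$, it changes by at most $\dist(b_{n-1},A)\leq1$, by Lemma~\ref{l:rec}\ref{i:bd}. So it remains a positive multiple of $\nu_i$. The first $m$ steps of cycle $n$ are therefore projections onto mutually orthogonal hyperplanes with intersection $A$, and they lead to $a_n$.

If $q_{n-1}(j)\geq0$, then the two steps for coordinate $j$ truncate $a_n(j)+q_{n-1}(j)$ from above and then from below. If $q_{n-1}(j)<0$, then $b_{n-1}(j)=-1$ and $a_n(j)\leq0$. In this case the first step does nothing, and the second truncates $a_n(j)+q_{n-1}(j)$ from below. Either way we obtain $b_n(j)$ and the stated corrections.

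Suppose that $b_{n-1}=b_n$ is a vertex $v$. The value of coordinate $j$ between its two steps is then $1$ if $v(j)=1$, and $(P_Av)(j)$ if $v(j)=-1$. So all points of cycle $n$ depend only on $v$. The claim now follows from the proof of Theorem~\ref{t:main}.
\end{proof}

We leave three questions open.
\begin{itemize}
\item What is the exponential growth rate of $\max_m\st(d,m)$? Corollary~\ref{c:exp} places it between $4^{1/5}>1.31$ and $3$.
\item How many stalls are possible for a cube when $\dim A\geq2$ is fixed? Theorem~\ref{t:main} does not cover this range, and even for planes we have no upper bound that is polynomial in $d$.
\item Does Theorem~\ref{t:tame} hold for the cyclic algorithm with three or more sets? The proof of Lemma~\ref{l:gap} is specific to two sets.
\end{itemize}

\end{document}
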